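\documentclass{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib,url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eop}{{\hfill\ensuremath{\blacksquare}}}

\begin{document}

\begin{frontmatter}
\title{Counting the Convex Iterations between Stabilizing Controllers of Stable Multivariable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frequency-domain design by convex optimization moves from one stabilizing controller to the next through a matrix inequality that is linearized around the previous controller. We ask how many such iterations separate two given controllers of a set of stable, strictly proper discrete-time models with $n$ outputs. At least $\lfloor \Phi/(n\pi)\rfloor+1$ are needed, where $\Phi$ is a phase spread of the return difference determinants. Suppose that the model differences are right invertible up to a common delay, and that the intermediate controllers are unstructured, of free order and without normalization of the denominator. For $n\geq3$, the bound is then exact whenever it is at least nine, and nine iterations suffice otherwise. For $n=2$ there is a second obstruction, a rotation along the unstable real axis, and the two obstructions determine the count up to an additive constant. The proof is based on a factorization into strictly positive real matrices with the least number of factors. With the usual monic denominator, no upper bound in terms of $\Phi$ holds for $n\geq2$. An $H_\infty$ problem is given that needs arbitrarily many iterations with this normalization, at every controller order, and one iteration without it.
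\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Controllers can be computed from frequency response data by solving a sequence of convex problems. Each problem is built around the current controller, and its feasible set contains only stabilizing controllers. This keeps the iteration safe, but it also limits how far the controller can move at once. Since each iteration is a semidefinite program over a large frequency grid, it is natural to ask how many of them this limit makes necessary.

Iterated linearization of quadratic matrix inequalities is used for linearly parametrized multivariable controllers in \cite{SOW10} and for PID controllers in \cite{BHA16}. In \cite{KK17}, it is applied to controllers $K=XY^{-1}$ in which both polynomial matrices are free, for systems with multimodel uncertainty. Closed-loop stability follows there from a linear matrix inequality (LMI) that links two consecutive controllers. More general interconnections are treated in \cite{SGK24}, and a multiplier-based iteration is proposed in \cite{Spin26}. The convergence results for methods of this type concern the stationarity of accumulation points \citep{DGMD12,Lee26} or the limit of large controller order \citep{KNZ18}. To our knowledge, they do not determine the number of iterations between two multivariable controllers.

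For stable models, the stability LMI says that the ratio of two consecutive closed-loop denominators is strictly positive real (SPR), as in the central polynomial method of \cite{HSK03}. Counting iterations is therefore a question about products of SPR matrices. The scalar case of two factors belongs to robust SPR synthesis. It is solved by a phase condition in \cite{ADKKM90}, and without increase of the degree in \cite{Wang02,Xiong26}. The phase theory of \cite{CWKQ19} gives inequalities that a product of such matrices must satisfy. A result in the converse direction is known for constant matrices: every real matrix with positive determinant is a product of five positive definite ones \citep{Bal68}. The rotations produced by these products are studied in \cite{AG25}. Applying this result at each frequency does not give causal and stable factors.

In this paper, a causal factorization with the least number of factors is obtained. For $n\geq3$ and $k\geq9$, a stable and stably invertible $n\times n$ transfer matrix with identity feedthrough is a product of $k$ SPR matrices if and only if the phase of its determinant is smaller than $kn\pi/2$ in absolute value. A simultaneous version of this factorization gives the least number of iterations for stable models whose differences are right invertible up to a scalar factor. For $n\geq3$, a finite count is either at most nine or is given by a formula in which the gains, the orders and the coupling of the controllers appear only through the phase of a determinant. The case $n=2$ is exceptional and is solved up to an additive constant. The controllers that can never be reached are characterized as well. Finally, the monic normalization of $Y$ is shown to impose a separate limit on the speed of the algorithm.

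The construction passes through products of triangular matrices. Bounded factorizations of this kind, and the role of topology in them, are known from \cite{TV86,Vas88,DV88,IK12}. We also use the interpolation by units of \cite{YBL74}. The versions needed here have interpolation constraints and explicit lengths, and are proved in full.

The two kinds of bounds have different scopes. The lower bounds hold for every objective function, controller order and controller structure. The upper bounds show that a feasible sequence of the stated length exists. Its members may have a high order and a poor performance, and we do not claim that the minimization of a fixed criterion selects it.

\section{Preliminaries}\label{sec2}

\subsection{Models and controllers}

Transfer functions are written in the variable $\lambda=z^{-1}$. The closed unit disc, the unit circle and the segment $[-1,1]$ are denoted by $\DD$, $\TT$ and $\II$. Let $\OO$ be the ring of functions that are holomorphic in a neighbourhood of $\DD$ and have real Taylor coefficients. A square matrix over $\OO$ is a \emph{unit} if its determinant has no zero in $\DD$. Each nonzero element of $\OO$ is a real polynomial times a unit, so $\OO$ is a principal ideal domain. If $U$ is a unit with $\det U(0)>0$, then $\log\det U\in\OO$ denotes the branch that is real at $\lambda=0$.

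The models $G_1,\ldots,G_q\in\OO^{n\times m}$, $q\geq2$, are stable and satisfy $G_i(0)=0$. Their differences are stacked in
\begin{equation}
\Gamma=\col(G_2-G_1,\ldots,G_q-G_1).
\end{equation}
A \emph{parameter} is a pair $(X,Y)$ of real polynomial matrices of sizes $m\times n$ and $n\times n$. It is \emph{stabilizing} if
\begin{equation}
P_i=Y+G_iX,\qquad i=1,\ldots,q
\end{equation}
are units. In this case $Y(0)=P_i(0)$ is invertible, and the proper controller $K=XY^{-1}$ stabilizes all the models. The monic denominator of \cite{KK17} corresponds to $Y(0)=I$. This normalization is not imposed until Section~\ref{sec6}. Quantities that belong to the initial controller carry the subscript $c$.

\subsection{Chains of iterations}

The convex mixed sensitivity problem of \cite{KK17} minimizes $\gamma$ subject to
\begin{gather}
\left[\begin{array}{ccc}\Psi_i & (W_1Y)^* & (W_2X)^*\\ W_1Y&\gamma I&0\\ W_2X&0&\gamma I\end{array}\right]>0, \label{Hinf}\\
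Y^*Y_c+Y_c^*Y-Y_c^*Y_c>0 \label{Ycon}
\end{gather}
on $\TT$ for all $i$, where
\begin{equation}\label{Psi}
\Psi_i=P_i^*P_{c,i}+P_{c,i}^*P_i-P_{c,i}^*P_{c,i}.
\end{equation}
The same block $\Psi_i$ occurs in the $H_2$ problem. Its positivity implies the stability LMI
\begin{equation}\label{step}
P_i^*P_{c,i}+P_{c,i}^*P_i>0\quad\text{on }\TT,\quad i=1,\ldots,q.
\end{equation}
Note that (\ref{Ycon}) is the condition $\Psi_i>0$ for the model $G_i=0$. Thus, when the algorithm is applied to one stable plant $G$ from a stable controller, it works with the two models $G_1=0$ and $G_2=G$.

\begin{definition}
A chain of length $k\geq1$ from $K_c$ to $K$ is a sequence of $k+1$ stabilizing parameters, of any degrees, such that the first represents $K_c$, the last represents $K$, and consecutive parameters satisfy (\ref{step}). The least length of a chain is denoted by $N=N(K_c,K)$, with $N=\infty$ if there is none.
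\end{definition}

Each run of the algorithm is a chain. Conversely, multiply the $\nu$-th parameter of a chain by $t^\nu$ with $t$ large. The controllers do not change and all matrices $\Psi_i$ become positive definite, so each step satisfies (\ref{Hinf}) for a large enough $\gamma$. Hence $N$ is the least number of iterations that the constraints allow.

A matrix $A\in\OO^{n\times n}$ is called SPR if $A+A^*>0$ on $\TT$. Condition (\ref{step}) states that $P_iP_{c,i}^{-1}$ is SPR.

\begin{lemma}\label{lem:spr}
If $A$ is SPR, then $A+A^*>0$ on $\DD$, $A$ is a unit, $\det A(0)>0$ and $|\Im\log\det A|<n\pi/2$ on $\DD$.
\end{lemma}

\textbf{Proof:} The minimum principle for $\Re\{v^*Av\}$ gives the first claim. The eigenvalues of $A(\lambda)$ therefore lie in the open right half-plane. The sum of their principal logarithms is a continuous logarithm of $\det A$ that is real at $\lambda=0$. \eop

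The next lemma allows us to construct the matrices $P_i$ in place of the parameters.

\begin{lemma}\label{lem:real}
Let $(X_c,Y_c)$ and $(X,Y)$ be stabilizing. Let $R$ and $P_i^{(\nu)}$, $\nu=0,\ldots,k$, be units such that
\begin{enumerate}
\item $P_i^{(0)}=P_{c,i}$ and $P_i^{(k)}=P_iR$ for all $i$,
\item all ratios $P_i^{(\nu)}(P_i^{(\nu-1)})^{-1}$ are SPR,
\item $\col(P_i^{(\nu)}-P_1^{(\nu)})_{i\geq2}\in\Gamma\OO^{m\times n}$ for all $\nu$.
\end{enumerate}
Then a chain of length $k$ leads from $(X_c,Y_c)$ to $K$.
\end{lemma}

\textbf{Proof:} For $0<\nu<k$, write the matrix in Condition~3 as $\Gamma X^{(\nu)}$ and put $Y^{(\nu)}=P_1^{(\nu)}-G_1X^{(\nu)}$. Then $Y^{(\nu)}+G_iX^{(\nu)}=P_i^{(\nu)}$ for all $i$. Take $(XR,YR)$ as the last pair. Now replace $X^{(\nu)}$, $Y^{(\nu)}$ and $R$ by Taylor polynomials of high degree. These converge uniformly on $\DD$, so units remain units and the strict inequalities persist. The last pair still represents $K$. \eop

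\section{Lower Bounds}\label{sec3}

For a stabilizing parameter, the units
\begin{equation}
M_i=P_iP_1^{-1}=(I+G_iK)(I+G_1K)^{-1}
\end{equation}
depend only on $K$ and satisfy $M_i(0)=I$. Put
\begin{gather}
U_i=M_iM_{c,i}^{-1},\qquad \varphi_i=\Im\log\det U_i, \label{Ui}\\
\Phi=\max_{\TT}\max_{i,l}\,(\varphi_i-\varphi_l),\quad
N_0=\left\lfloor\frac{\Phi}{n\pi}\right\rfloor+1. \label{Phi}
\end{gather}
The function $\varphi_i$ is the unwrapped phase of $\det U_i$, starting from zero at zero frequency. It can be computed from the frequency responses.

For $n=2$ a second quantity is needed. Let $W$ be a $2\times2$ unit with $W(0)=I$. For $x\in\II$, the matrix $W(x)$ is real and has a positive determinant. Let $f_W(x,\psi)$ be the continuous polar angle of $W(x)[\cos\psi\ \ \sin\psi]^T$ with $f_W(0,\psi)=\psi$, and put $\vartheta[W](x)=f_W(x,0)$. The function $f_W(x,\cdot)$ is strictly increasing and commutes with translation by $\pi$. Therefore
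\begin{equation}\label{disp}
|f_W(x,\psi)-\psi-\vartheta[W](x)|<\pi .
\end{equation}
Since $f_{WW'}(x,\psi)=f_W(x,f_{W'}(x,\psi))$, this gives
\begin{equation}\label{quasi}
|\vartheta[WW']-\vartheta[W]-\vartheta[W']|<\pi .
\end{equation}
The \emph{rotation} between the two controllers is
\begin{equation}\label{Theta}
\Theta=\max_{\II}\max_{i,l}\,(\vartheta_i-\vartheta_l),\quad
\vartheta_i=\vartheta[M_i]-\vartheta[M_{c,i}].
\end{equation}

\begin{theorem}\label{th:lower}
For any two stabilizing controllers, $N\geq N_0$. If $n=2$, then also $N>\Theta/\pi-4$.
\end{theorem}

\textbf{Proof:} Consider a chain of length $k$ with closed-loop matrices $P_i^{(\nu)}$ and SPR ratios $A_{i\nu}=P_i^{(\nu)}(P_i^{(\nu-1)})^{-1}$. Then
\begin{equation*}
M_i=(A_{ik}\cdots A_{i1})\,M_{c,i}\,(A_{1k}\cdots A_{11})^{-1},
\end{equation*}
and consequently
\begin{equation*}
\varphi_i-\varphi_l=\sum_{\nu=1}^k\Im(\log\det A_{i\nu}-\log\det A_{l\nu}).
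\end{equation*}
Lemma~\ref{lem:spr} gives $\Phi<kn\pi$, that is, $k\geq N_0$.

Now let $n=2$ and consider the first column of $P_i^{(\nu)}(x)$ for $x\in\II$. By Lemma~\ref{lem:spr}, the columns for $\nu-1$ and $\nu$ have a positive scalar product. Their continuous polar angles $\psi_i^{(\nu)}$ can thus be chosen with $|\psi_i^{(\nu)}-\psi_i^{(\nu-1)}|<\pi/2$. Since $P_i^{(\nu)}(0)$ does not depend on $i$, they can also be chosen such that $\psi_i^{(\nu)}(0)$ does not depend on $i$. It follows that
\begin{equation*}
\psi_i^{(k)}=f_{M_i}(x,\psi_1^{(k)}),\qquad \psi_i^{(0)}=f_{M_{c,i}}(x,\psi_1^{(0)}).
\end{equation*}
The differences $\delta_i=\psi_i^{(k)}-\psi_i^{(0)}$ satisfy $|\delta_i|<k\pi/2$, and (\ref{disp}) gives $|\vartheta_i-\delta_i+\delta_1|<2\pi$. Hence $\Theta<(k+4)\pi$. \eop

\section{Positive Real Factorization}\label{sec4}

A unit is the product of a scalar function and a matrix with determinant one. The scalar function will be divided equally among the factors. The matrix will be written as a short product of \emph{unitriangular} matrices (triangular with unit diagonal), which use an arbitrarily small part of the available phase after a constant scaling.

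The factors for different models must agree at the zeros of $\Gamma$. To keep track of this, fix a nonzero $\beta\in\OO$ with $\beta(0)=0$. We write $A\equiv B$ if all entries of $A-B$ are divisible by $\beta$ in $\OO$. The zeros of $\beta$ in $\II$ are called \emph{marked points}.

\begin{definition}\label{def:triv}
A unit $U\equiv I$ is $\beta$-trivial if
\begin{enumerate}
\item $\log\det U$ vanishes at each zero of $\beta$ in $\DD$, and
\item for each marked point $x$, the loop traced by $U$ between $0$ and $x$ is contractible in $GL_n(\RR)$.
\end{enumerate}
\end{definition}

Both conditions are automatic if $\beta$ is a power of $\lambda$. They also hold if $U$ is joined to $I$ by a path of units congruent to $I$ that is continuous in the uniform norm on $\DD$. Indeed, such a path contracts the loops, and along it the values in Condition~1 are continuous and belong to $2\pi j\mathbb{Z}$.

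Let $\Rot(\theta)$ be the planar rotation by $\theta$. Recall that a loop of $r$ full turns in a coordinate plane is contractible in $GL_2(\RR)$ if and only if $r=0$. In $GL_n(\RR)$, $n\geq3$, it is contractible if and only if $r$ is even. We will also use the following fact:
\begin{itemize}
\item[(W)] A continuous real function on $\II$ that vanishes at the marked points is a uniform limit of functions $\beta h$, where $h$ is a real polynomial.
\end{itemize}
To see this, cut the function off near the marked points, divide by $\beta$ and apply the Weierstrass theorem.

\subsection{Triangular factors}

Throughout this subsection, $n\geq2$ and $V$ is a $\beta$-trivial unit with $\det V=1$. We put $s=2$ if $n\geq3$. If $n=2$, then $s$ is any integer with
\begin{equation}\label{sdef}
s\pi>\max_{\II}|\vartheta[V]|.
\end{equation}
A matrix constructed from $V$ is called \emph{pinned} if it is congruent to a constant matrix that may depend on $n$ and $s$, but not on $V$.

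The aim is to make Gaussian elimination possible over $\OO$. The zeros of the leading principal minors are removed first from $\II$ and then from $\DD$.

\begin{lemma}\label{lem:segment}
There are pinned unitriangular matrices $T_1,\ldots,T_{2s}$ over $\OO$, alternately lower and upper, such that the leading principal minors of $W=(T_1\cdots T_{2s})^{-1}V$ have no zero in $\II$.
\end{lemma}

\textbf{Proof:} By (W), it is enough to construct real continuous $T_\nu$ on $\II$, each of which takes one value, independent of $V$, at all marked points.

\emph{Case $n=2$.} The QR decomposition gives $V=\Rot(\theta)B$ on $\II$, where $\theta=\vartheta[V]$ and $B$ is upper triangular with a positive diagonal. The angle $\theta$ vanishes at the marked points. By (\ref{sdef}) we can define
\begin{equation*}
L=\begin{bmatrix}1&0\\ \tan\frac{\theta}{2s}&1\end{bmatrix},\qquad
U=\begin{bmatrix}1&-\sin\frac{\theta}{s}\\0&1\end{bmatrix}.
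\end{equation*}
Then $LUL=\Rot(\theta/s)$, so $V=LU(L^2U)^{s-1}LB$. Take the first $2s$ triangular factors as $T_\nu$, so that $W=LB$. All $T_\nu$ equal $I$ at the marked points.

\emph{Case $n\geq3$.} We first prove a claim. Let $C$ be a real-analytic invertible $r\times r$ matrix on $\II$ that equals $I$ at the marked points. Then there are real-analytic lower and upper unitriangular matrices $L$ and $U$, equal to $I$ at the marked points, such that the first $r-2$ leading minors of $ULC$ are positive.

There is nothing to prove for $r=2$. For $r\geq3$, let $\col(a,c)$ be the first column of $C$, with $a$ scalar. The curve $-c/(\beta a)$, defined where $\beta a\neq0$, has measure zero in $\RR^{r-1}$. Choose a vector $b$ outside it and put $\tilde c=c+\beta ab$. At a zero of $\tilde c$ we have $\beta a=0$ and $c=0$. Since $C$ is invertible, such a point is marked and $a=1$ there. By compactness, $a+\kappa\tilde c^T\tilde c>0$ on $\II$ for a large constant $\kappa$. This function is the first pivot of $U_1L_1C$, where
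\begin{equation*}
L_1=\begin{bmatrix}1&0\\ \beta b&I\end{bmatrix},\qquad
U_1=\begin{bmatrix}1&\kappa\tilde c^T\\0&I\end{bmatrix}.
\end{equation*}
The induction hypothesis applies to the Schur complement of this pivot and gives matrices $L'$ and $U'$. The product $\diag(1,U'L')U_1L_1C$ has the required minors. Conjugation by $\diag(1,L')$ preserves the form of $U_1$, so the left factor can be rearranged as $UL$. This proves the claim.

Apply the claim to $V$, eliminate the first $n-2$ pivots and take the QR decomposition of the remaining $2\times2$ block, whose determinant is positive. This gives
\begin{equation}\label{red}
V=L^{-1}U^{-1}L_0\,\diag(I_{n-2},\Rot(\theta))\,B
\end{equation}
with continuous factors and $\theta(0)=0$. Here $L_0$ is lower unitriangular and $B$ is upper triangular with a positive diagonal. The four triangular factors equal $I$ at the marked points and range over convex sets of invertible matrices. Hence the loops of $V$ are homotopic to those of the rotation, and $\theta\in4\pi\mathbb{Z}$ at all marked points.

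Let $e_1,\ldots,e_n$ be the standard basis and put
\begin{gather*}
e=e_{n-2},\qquad v=\cos(\theta/2)\,e_{n-1}+\sin(\theta/2)\,e_n,\\
L_v=I-2ve^T,\qquad U_v=I+ev^T.
\end{gather*}
These two matrices are lower and upper unitriangular. On the plane spanned by $e$ and $v$, the product $L_vU_v$ has trace zero and determinant one, and on its orthogonal complement it is the identity. Therefore $(L_vU_v)^2=I-2ee^T-2vv^T$. With the diagonal matrix $\Sigma=I-2ee^T-2e_{n-1}e_{n-1}^T$, we obtain
\begin{equation}\label{spin}
\diag(I_{n-2},\Rot(\theta))=(L_vU_v)^2\,\Sigma .
\end{equation}
Take $T_1=L^{-1}$, $T_2=U^{-1}$, $T_3=L_0L_v$ and $T_4=U_v$. Then $W=L_v(U_v\Sigma B)$ is a lower times an upper invertible triangular matrix, so its leading minors do not vanish. At the marked points $v=e_{n-1}$, and the values of $T_\nu$ are as required. \eop

{\bf Remark 1:} Identity (\ref{spin}) uses a third coordinate to produce any number of turns with four triangular factors. This is the source of the difference between $n=2$ and $n\geq3$.

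\begin{lemma}\label{lem:disc}
Let $W$ be a unit that is congruent to a constant matrix and whose leading principal minors have no zero in $\II$. Then there is an upper unitriangular $U\equiv I$ over $\OO$ such that the leading principal minors of $UW$ are units.
\end{lemma}

\textbf{Proof:} We use induction on the size, the scalar case being trivial. Let $\col(a,c)$ be the first column of $W$. We construct a row $y\equiv0$, arbitrarily small on $\II$, such that $u=a+yc$ is a unit. If $c$ is identically zero, take $y=0$.

Otherwise, let $g=\beta y_0c$ generate the ideal of the entries of $\beta c$. We may take $g$ to be a polynomial with all zeros in $\DD$. The function $a$ does not vanish at these zeros. At a common zero of the entries of $c$, this holds because $W$ is a unit. At a zero of $\beta$, it holds because $a\equiv a(0)\neq0$.

Let $\sigma$ be the sign of $a$ on $\II$. Near the zeros of $g$, choose logarithms of $\sigma a$ that are real at the real zeros and conjugate at conjugate zeros. Let $h_0$ be a real polynomial that interpolates them with the multiplicities of $g$. Then $h_*=(\log(\sigma a)-h_0)/g$ is continuous on $\II$. For a real polynomial $h$, the unit
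\begin{equation*}
u=\sigma\exp(h_0+gh)
\end{equation*}
satisfies $(u-a)/g\in\OO$. On $\II$ we have $u=a\exp(g(h-h_*))$, so $(u-a)/g$ is uniformly small there if $h$ is close to $h_*$. The row $y=\beta y_0(u-a)/g$ has the required properties.

Let $U_1$ be the identity matrix with its first row replaced by $[1\ \ y]$. For small $y$, the leading minors of $U_1W$ still have no zero in $\II$. The Schur complement of its first pivot $u$ satisfies the assumptions of the lemma. If $U'$ is the matrix obtained for this complement, take $U=\diag(1,U')U_1$. \eop

\begin{proposition}\label{prop:tri}
The matrix $V$ is a product of $2s+4$ pinned unitriangular matrices over $\OO$, alternately lower and upper.
\end{proposition}

\textbf{Proof:} The matrix $W$ of Lemma~\ref{lem:segment} is pinned because $V\equiv I$. Lemma~\ref{lem:disc} and Gaussian elimination give
\begin{equation}\label{LDU}
V=T_1\cdots T_{2s-1}(T_{2s}U^{-1})\,L'DU',
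\end{equation}
where $L'$ and $U'$ are lower and upper unitriangular and $D$ is a diagonal unit with $\det D=1$. The entries of these three matrices are fixed rational functions of the entries of $UW$, with unit denominators. They are therefore pinned.

It remains to use the classical factorization of $D$ into four unitriangular matrices (see \cite{DV88}). For $n=2$, the matrix $\diag(u,u^{-1})$ equals
\begin{equation}\label{white}
\begin{bmatrix}1&0\\u^{-1}&1\end{bmatrix}
\begin{bmatrix}1&1-u\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\-1&1\end{bmatrix}
\begin{bmatrix}1&1-u^{-1}\\0&1\end{bmatrix}.
\end{equation}
For larger $n$, write $D=\diag(u,u^{-1},I)\diag(1,D')$. Factor the first matrix as $F_1F_2F_3F_4$ by (\ref{white}), and the second as $Q_1Q_2Q_3Q_4$ by induction. With $\Pi_\nu=Q_1\cdots Q_{\nu-1}$, the matrix $D$ is the ordered product of $(\Pi_\nu^{-1}F_\nu\Pi_\nu)Q_\nu$, $\nu=1,\ldots,4$. The conjugate of $F_\nu$ differs from $I$ only below the diagonal in the first column ($\nu$ odd), or only above it in the first row ($\nu$ even). The four factors are thus alternately lower and upper unitriangular. Their entries are fixed Laurent polynomials in the diagonal entries of $D$, so they are pinned. In (\ref{LDU}), the first merges with $L'$ and the last with $U'$. \eop

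\subsection{SPR factors}

\begin{lemma}\label{lem:scale}
For $i=1,\ldots,q$, let $w_i$ be scalar SPR functions and let $T_{i1},\ldots,T_{i,k-1}$ be unitriangular matrices over $\OO$. Assume that for each $\nu$ the matrices $T_{i\nu}$ are all lower or all upper triangular. Then there are constant positive diagonal matrices $E_0=I,E_1,\ldots,E_{k-1}$, independent of $i$, such that all $k$ factors on the right of
\begin{equation}\label{telescope}
w_i^k\prod_{\nu=1}^{k-1}T_{i\nu}
=\left[\prod_{\nu=1}^{k-1}\left(w_iE_{\nu-1}T_{i\nu}E_\nu^{-1}\right)\right](w_iE_{k-1})
\end{equation}
are SPR.
\end{lemma}

\textbf{Proof:} Choose $\epsilon>0$ with $\epsilon|w_i|<\Re\{w_i\}$ on $\TT$ for all $i$. Let $\Lambda_\nu=\diag(1,t,\ldots,t^{n-1})$, with $t>0$ large for upper and small for lower triangular factors, such that
\begin{equation*}
\|\Lambda_\nu T_{i\nu}\Lambda_\nu^{-1}-I\|_\infty<\epsilon\quad\text{for all }i.
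\end{equation*}
Then $w_i\Lambda_\nu T_{i\nu}\Lambda_\nu^{-1}$ is SPR. Put $E_\nu=\Lambda_\nu^2E_{\nu-1}^{-1}$ and $F_\nu=E_{\nu-1}\Lambda_\nu^{-1}$. We obtain
\begin{equation*}
w_iE_{\nu-1}T_{i\nu}E_\nu^{-1}=F_\nu^T\left(w_i\Lambda_\nu T_{i\nu}\Lambda_\nu^{-1}\right)F_\nu,
\end{equation*}
which is SPR as well. The last factor in (\ref{telescope}) is SPR because $E_{k-1}>0$. \eop

\begin{theorem}\label{th:cascade}
Let $n\geq3$ and $k\geq9$. A rational $n\times n$ unit $U$ with $U(0)=I$ is a product of $k$ rational SPR matrices if and only if
\begin{equation}\label{detcond}
|\Im\log\det U|<kn\pi/2\quad\text{on }\TT.
\end{equation}
\end{theorem}

\textbf{Proof:} Necessity follows from Lemma~\ref{lem:spr}. Under (\ref{detcond}), the function $w=\exp((\log\det U)/(kn))$ is SPR. The matrix $V=w^{-k}U$ has determinant one and is $\beta$-trivial for $\beta=\lambda$. By Proposition~\ref{prop:tri} it is a product of eight unitriangular matrices. Append $k-9$ identity matrices and apply Lemma~\ref{lem:scale} to obtain $k$ SPR factors of $U$. Finally, replace the first $k-1$ factors by sufficiently accurate Taylor polynomials and solve for the last one. It is rational and remains SPR. \eop

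The following simultaneous version is the one needed for controller design.

\begin{proposition}\label{prop:sim}
Let $M_i\equiv M_{c,i}\equiv I$, $i=1,\ldots,q$, be units with $M_1=M_{c,1}=I$, and let the matrices $U_i$ in (\ref{Ui}) be $\beta$-trivial. Define $N_0$ by (\ref{Phi}) and, for $n=2$, $\Theta$ by (\ref{Theta}). Let $k\geq N_0$. Assume also that $k\geq9$ if $n\geq3$, and that $k\geq2\lfloor\Theta/(2\pi)\rfloor+11$ if $n=2$. Then there are a unit $H$ and SPR matrices $A_{i\nu}\equiv A_{1\nu}$ such that
\begin{equation}\label{sim}
A_{ik}\cdots A_{i1}=M_iHM_{c,i}^{-1},\qquad i=1,\ldots,q.
\end{equation}
\end{proposition}

\textbf{Proof:} Put $\ell_i=\log\det U_i$. This function vanishes at the zeros of $\beta$ and satisfies $e^{\ell_i}\equiv1$, so $\ell_i\equiv0$. On $\TT$, the function $(\max_i\varphi_i+\min_i\varphi_i)/2$ is continuous and odd in the frequency. It is therefore a uniform limit of imaginary parts of real polynomials. Its distance from each $\varphi_i$ is at most $\Phi/2<kn\pi/2$. Hence there is a real polynomial $\rho$ such that all functions
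\begin{equation*}
w_i=\exp\left(\frac{\ell_i-\rho}{kn}\right)
\end{equation*}
are SPR. They satisfy $w_i\equiv w_1$. For $n=1$, take $A_{i\nu}=w_i$ and $H=e^{-\rho}$.

For $n\geq2$, define
\begin{equation*}
V_i=e^{-\ell_i/n}M_iH_0M_{c,i}^{-1}.
\end{equation*}
Here $H_0=I$ if $n\geq3$. If $n=2$, then $H_0=\Rot(h)$ with a function $h\equiv0$ to be chosen. Each $V_i$ has determinant one and is congruent to $I$. Replacing $\ell_i$ and $h$ by $t\ell_i$ and $th$, $0\leq t\leq1$, deforms its loops into those of $U_i$. Thus $V_i$ is $\beta$-trivial.

For $n=2$, the map $f_{U_i}(x,\cdot)$ is the identity at a marked point $x$, so $\vartheta_i(x)=0$. By (W), $h$ can be chosen within any $\epsilon>0$ of $-(\max_i\vartheta_i+\min_i\vartheta_i)/2$ on $\II$. On this segment, $V_iM_{c,i}$ is a positive multiple of $M_iH_0$. Two applications of (\ref{quasi}) give
\begin{equation*}
|\vartheta[V_i]|<|\vartheta_i+h|+2\pi\leq\Theta/2+2\pi+\epsilon .
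\end{equation*}
For small $\epsilon$, the integer $s=\lfloor\Theta/(2\pi)\rfloor+3$ satisfies (\ref{sdef}) for every $V_i$.

In both cases $k\geq2s+5$. Factor each $V_i$ by Proposition~\ref{prop:tri}, complete the product to $k-1$ factors with identity matrices, and apply Lemma~\ref{lem:scale}. Call the resulting SPR factors $A_{ik},\ldots,A_{i1}$. The triangular factors are pinned and the scalings do not depend on $i$, so $A_{i\nu}\equiv A_{1\nu}$. Their product is $w_i^kV_i$, which gives (\ref{sim}) with $H=e^{-\rho/n}H_0$. \eop

\section{The Number of Iterations}\label{sec5}

\subsection{Right invertible model differences}

\begin{theorem}\label{th:main}
Assume that $\Gamma=\beta\Gamma_o$, where $\beta\in\OO$ is nonzero and $\Gamma_o$ is a matrix over $\OO$ with full row rank at every point of $\DD$. Let $K_c$ and $K$ be stabilizing controllers. Then $N<\infty$ if and only if all $U_i$ are $\beta$-trivial. This always holds if $\beta$ is a power of $\lambda$. If $N<\infty$, then
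\begin{equation}\label{main3}
N_0\leq N\leq\max\{N_0,9\}
\end{equation}
for $n\geq3$, and
\begin{equation}\label{main2}
\max\left\{N_0,\frac{\Theta}{\pi}-4\right\}\leq N\leq\max\left\{N_0,\frac{\Theta}{\pi}+11\right\}
\end{equation}
for $n=2$. Chains that satisfy the upper bounds can be started from any stabilizing parameter of $K_c$.
\end{theorem}

\textbf{Proof:} Since $\Gamma(0)=0$, we have $\beta(0)=0$. Every stabilizing parameter satisfies $P_i\equiv P_1$, and hence $M_i\equiv I$.

Suppose that a chain exists, and join its consecutive parameters by line segments. All points of these segments are stabilizing, because a convex combination of $I$ and an SPR matrix is SPR. This joins $U_i$ to $I$ through units congruent to $I$, so $U_i$ is $\beta$-trivial.

Conversely, let all $U_i$ be $\beta$-trivial. Take the least $k$ allowed in Proposition~\ref{prop:sim} and put
\begin{equation*}
P_i^{(\nu)}=A_{i\nu}\cdots A_{i1}P_{c,i}.
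\end{equation*}
By (\ref{sim}), $P_i^{(k)}=P_iR$ with the unit $R=P_1^{-1}HP_{c,1}$. Moreover, $P_i^{(\nu)}\equiv P_1^{(\nu)}$. The maximal minors of $\Gamma_o$ have no common zero in $\DD$, so $\Gamma_o$ has a right inverse over $\OO$. Every matrix of the appropriate size that is divisible by $\beta$ thus belongs to $\Gamma\OO^{m\times n}$. Lemma~\ref{lem:real} gives the upper bounds, and Theorem~\ref{th:lower} gives the lower bounds. \eop

In particular, for $n\geq3$ and a pure delay $\beta$, the assumptions of the theorem give
\begin{equation*}
N=\left\lfloor\frac{\Phi}{n\pi}\right\rfloor+1\qquad\text{whenever }\Phi\geq8n\pi .
\end{equation*}

{\bf Remark 2:} For one plant with constraint (\ref{Ycon}), we have $\Gamma=G$. The assumption then holds with a pure delay for square minimum-phase plants whose first nonzero Markov parameter is invertible. For $q$ models it holds generically with $\beta=\lambda$ if $m>(q-1)n$, because the loss of rank then has codimension at least two.

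{\bf Remark 3:} For $n=1$ the same proof gives $N=N_0$ whenever $N<\infty$. Only the centering of the phase, as in \cite{ADKKM90}, and the extraction of roots are involved. The content of the theorem is the multivariable case.

\subsection{Arbitrary transmission zeros}

Now assume only that $\Gamma$ has full normal row rank. This covers every square plant whose determinant is not identically zero, together with the zero model. There are then a nonzero polynomial $\beta$ and a matrix $\Gamma^+$ over $\OO$ with $\Gamma\Gamma^+=\beta I$. The bound $N_0$ remains correct up to a constant on each family of parameters obtained by a deformation that keeps their values at the zeros of $\beta$ fixed.

\begin{corollary}\label{cor:zeros}
Let $n\geq3$ and $\Gamma\Gamma^+=\beta I$. Let $(X',Y')$ be a stabilizing parameter of a controller $K'$ with $N(0,K')=d<\infty$. Let $(X,Y)$ be joined to $(X',Y')$ by a continuous path of stabilizing parameters congruent to $(X',Y')$. Then, for $K_c=0$ and $K=XY^{-1}$,
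\begin{equation}
N_0\leq N\leq N_0+2d+7 .
\end{equation}
\end{corollary}

\textbf{Proof:} Let $\bar P_i^{(\nu)}$, $\nu=0,\ldots,d$, be the closed-loop matrices of a chain from $0$ to $K'$. After right multiplication by a common unit, $\bar P_i^{(0)}=I$. Put
\begin{equation*}
Q_i=(\bar P_i^{(d)})^{-1}M_i\bar P_1^{(d)} .
\end{equation*}
The given path joins $Q_i$ to $I$ through units congruent to $I$, so $Q_i$ is $\beta$-trivial. The phase spread (\ref{Phi}) of the $Q_i$ is the one between $K'$ and $K$. By Theorem~\ref{th:lower} and the triangle inequality, it is less than $\Phi+dn\pi$.

Apply Proposition~\ref{prop:sim} to $Q_i$ and $I$, with $k=\max\{9,N_0+d\}$. The partial products of the SPR factors lead from $I$ to $Q_iH$. Continue this sequence with $\bar P_i^{(\nu)}Q_iH$, $\nu=1,\ldots,d$. The ratios of the added terms are those of the original chain, and the last term is $P_i(P_1^{-1}\bar P_1^{(d)}H)$. The added terms are congruent to $\bar P_i^{(\nu)}H$, and multiples of $\beta$ belong to $\Gamma\OO^{m\times n}$. Hence Lemma~\ref{lem:real} applies and $N\leq k+d\leq N_0+2d+7$. \eop

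\section{Implementation Issues}\label{sec6}

Every proper controller can be written with $Y(0)=I$, so this normalization does not change the set of controllers. It does change the set of chains, because it excludes the scalings of Lemma~\ref{lem:scale}. It limits the change of the feedthrough $K(0)$ in each iteration.

\begin{theorem}\label{th:monic}
Consider a chain of length $k$ in which $Y(0)=I$ for all parameters, and in which the matrices (\ref{Psi}) are positive definite on $\TT$ at each step. If $g$ is the first nonzero Markov parameter of $G_i-G_l$, then
\begin{equation}\label{speed}
\|g\,(K(0)-K_c(0))\|<2k
\end{equation}
in the spectral norm, whatever the degrees of the parameters. The constant $2$ is the best possible for $n\geq2$.
\end{theorem}

\textbf{Proof:} It is enough to consider one step. The ratio $A_i=P_iP_{c,i}^{-1}$ satisfies $A_i(0)=I$. Hence $F=A_i+A_i^*-I$ is positive definite on $\TT$ and has mean $I$. Write $G_i-G_l=g\lambda^r+\cdots$, where $r\geq1$, and let $a_i$ be the coefficient of $\lambda^r$ in $A_i$. For $(u,v)\neq0$, the mean of $(u+\lambda^rv)^*F(u+\lambda^rv)$ is
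\begin{equation*}
u^*u+v^*v+2\Re\{v^*a_iu\}>0 .
\end{equation*}
Thus $\|a_i\|<1$, and likewise $\|a_l\|<1$. The identity
\begin{equation*}
A_i-A_l=[(G_i-G_l)X-A_l(G_i-G_l)X_c]\,P_{c,i}^{-1}
\end{equation*}
gives $a_i-a_l=g(X(0)-X_c(0))$. Since $K(0)=X(0)$, this proves (\ref{speed}).

For sharpness, let $G_1=0$, $G_2=\lambda I$, $E=e_1e_2^T$ and $0<a<1$. The parameters
\begin{equation*}
X^{(\nu)}=2\nu aE,\qquad Y^{(\nu)}=I-\nu a\lambda E
\end{equation*}
have the ratios $A=I\mp a\lambda E$, which satisfy $A+A^*>I$ on $\TT$. They lead from $0$ to $K=2kaE$. \eop

For the models in this proof, the controller $K=tE$, $t>0$, has $\Phi=0$ relative to $K_c=0$. It needs exactly $\lfloor t/2\rfloor+1$ iterations under the conditions of Theorem~\ref{th:monic}. Without the normalization it is reached in one iteration, with $X=tE$ and $Y=\diag(c,1,\ldots,1)$ for a large $c$. Leaving $Y(0)$ free preserves the convexity of (\ref{Hinf}) and (\ref{Ycon}), and Lemma~\ref{lem:spr} keeps $Y(0)$ invertible.

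\section{Examples}\label{sec7}

In all examples, a single plant $G$ is considered with constraint (\ref{Ycon}), so that $G_1=0$ and $G_2=G$. The initial controller is $K_c=0$, the sensitivity function is $S=(I+GK)^{-1}$, and $W_2=0$.

\subsection{Sharing the phase among the loops}

Let $G=\lambda I_n$ and define $K$ by
\begin{equation}\label{ex1}
I+GK=\diag\left((1+\lambda/2)^r,1,\ldots,1\right).
\end{equation}
Here $\Phi=r\pi/6$. A chain with diagonal $X$ and $Y$ has length at least $\lfloor r/6\rfloor+1$, by Theorem~\ref{th:lower} applied to the first loop. For $n\geq3$ and $r\geq48n$, Theorem~\ref{th:main} gives $N=\lfloor r/(6n)\rfloor+1$. Temporary coupling of the loops thus shortens the chain by a factor close to $n$, although the plant and both controllers are diagonal.

The phase bound also restricts the decrease of the criterion. Let $W_1$ be the matrix (\ref{ex1}), so that the optimal value of $\gamma=\|W_1S\|_\infty^2$ is one. After $k$ iterations of any chain, $|\Im\log\det S|<kn\pi$ on $\TT$. The coefficient of $\lambda$ in $\log\det S$ is therefore at most $4kn$ in modulus. The function $\frac n2\log\gamma-\log\det(W_1S)$ has a nonnegative real part, so its coefficient of $\lambda$ is at most $n\log\gamma$ in modulus. Consequently
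\begin{equation*}
\log\gamma\geq\frac{r}{2n}-4k .
\end{equation*}

\subsection{Two loops and three loops}

Consider the polynomial matrix
\begin{equation*}
B(\lambda)=\begin{bmatrix}1&-\lambda\\ \lambda&1-\lambda^2\end{bmatrix},\qquad \det B=1 .
\end{equation*}
The map $f_B(1,\cdot)$ sends $0$ to $\pi/4$, $\pi/4$ to $\pi/2$, and $\pi/2$ to $\pi$. Hence $\vartheta[B^{3r}](1)=r\pi$. Let $G=\lambda I_2$ and $I+GK=B^{3r}$. All controller and closed-loop poles are at $z=0$, and $\Phi=0$. Nevertheless, Theorem~\ref{th:lower} gives $N>r-4$. Now add a third loop that neither controller uses, so that $G=\lambda I_3$ and the target is $\diag(K,0)$. Then $N\leq9$ for every $r$.

For odd $r$, the three-loop problem has $N\geq2$ although $N_0=1$. Indeed, one iteration would give $I+GK=A_2A_1^{-1}$ with SPR matrices $A_1$ and $A_2$. Since $B(1)^3=-I$, the sum $A_1(1)+A_2(1)$ would be singular, which is impossible. The constant in (\ref{main3}) therefore cannot be omitted.

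Finally, let $G=\lambda(1-2\lambda)I_3$ and
\begin{equation*}
I+GK=\diag(B(2\lambda)^{6r},1).
\end{equation*}
The right-hand side equals $I$ at $\lambda=0$ and $\lambda=1/2$, so $K$ is a polynomial. The loop between these points makes $r$ full turns. By Theorem~\ref{th:main}, $K$ is reached in at most nine iterations if $r$ is even. If $r$ is odd, it cannot be reached at any controller order.

\subsection{An output in small units}

For $b>0$, let
\begin{equation*}
G=\lambda\begin{bmatrix}b\\1\end{bmatrix},\qquad W_1=\diag\left(0,\frac{1}{1-\lambda/3}\right).
\end{equation*}
The first output is not weighted, and $b$ can be seen as a choice of its unit. For any stabilizing $K=[K_1\ \ K_2]$, the $(2,2)$ entry of $W_1S$ is
\begin{equation*}
f=1+\alpha\lambda+\cdots,\qquad\alpha=1/3-K_2(0).
\end{equation*}
Hence $\|W_1S\|_\infty\geq1$. Equality holds for
\begin{equation*}
X=[\,0\ \ 1/3\,],\qquad Y=\diag(c,\,1-\lambda/3).
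\end{equation*}
With $X_c=0$ and $Y_c=I$, this parameter satisfies (\ref{Hinf}) and (\ref{Ycon}) for any $\gamma>1$, provided that $(2c-1)(1-1/\gamma)>b^2/9$. If $Y(0)$ is free, the value of the first convex problem is thus the global optimum, already at degree one.

If $Y(0)=I$ is imposed, Theorem~\ref{th:monic} gives $|K_2(0)|<2k/b$ after $k$ iterations. Since
\begin{equation*}
\|f\|_\infty^2\geq\frac{\|(1+\lambda)f\|_2^2}{2}\geq\frac{1+(1+\alpha)^2}{2}\geq1+\alpha,
\end{equation*}
we obtain
\begin{equation}
\|W_1S\|_\infty^2>\frac43-\frac{2k}{b}
\end{equation}
for every controller order and every choice of feasible iterates. For $b=1000$, the criterion $\gamma$ is still more than $13\%$ above its optimum after $100$ iterations.

\section{Conclusions}\label{sec8}

The stability LMI defines a distance between the stabilizing controllers of a set of stable models, and the phase of the return difference determinants bounds this distance from below. If the model differences are right invertible up to a common delay and the intermediate parameters are unrestricted, the bound is exact for three or more outputs as soon as it reaches nine. With two outputs, a rotation along the unstable real axis must also be taken into account. A monic denominator adds a limit that depends on the scaling of the outputs and is not removed by a higher controller order. Three questions are not settled here: the best constant in (\ref{main3}), which lies between two and nine; the orders required along a shortest chain; and the exact distance when the rank assumption of Theorem~\ref{th:main} fails.

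\begin{thebibliography}{99}

\bibitem[Abdelgalil and Georgiou(2025)]{AG25}
M.~Abdelgalil and T.~T. Georgiou. On the factorization of matrices into products of positive definite ones. arXiv:2507.12560, 2025.

\bibitem[Anderson et~al.(1990)]{ADKKM90}
B.~D.~O. Anderson, S.~Dasgupta, P.~Khargonekar, F.~J. Kraus and M.~Mansour. Robust strict positive realness: characterization and construction. \emph{IEEE Transactions on Circuits and Systems}, 37(7):869--876, 1990.

\bibitem[Ballantine(1968)]{Bal68}
C.~S. Ballantine. Products of positive definite matrices. III. \emph{Journal of Algebra}, 10(2):174--182, 1968.

\bibitem[Boyd et~al.(2016)]{BHA16}
S.~Boyd, M.~Hast and K.~J. {\AA}str\"om. MIMO PID tuning via iterated LMI restriction. \emph{International Journal of Robust and Nonlinear Control}, 26(8):1718--1731, 2016.

\bibitem[Chen et~al.(2019)]{CWKQ19}
W.~Chen, D.~Wang, S.~Z. Khong and L.~Qiu. Phase analysis of MIMO LTI systems. arXiv:1904.03212, 2019.

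\bibitem[Dennis and Vaserstein(1988)]{DV88}
R.~K. Dennis and L.~N. Vaserstein. On a question of M.~Newman on the number of commutators. \emph{Journal of Algebra}, 118(1):150--161, 1988.

\bibitem[Dinh et~al.(2012)]{DGMD12}
Q.~T. Dinh, S.~Gumussoy, W.~Michiels and M.~Diehl. Combining convex--concave decompositions and linearization approaches for solving BMIs, with application to static output feedback. \emph{IEEE Transactions on Automatic Control}, 57(6):1377--1390, 2012.

\bibitem[Henrion et~al.(2003)]{HSK03}
D.~Henrion, M.~\v{S}ebek and V.~Ku\v{c}era. Positive polynomials and robust stabilization with fixed-order controllers. \emph{IEEE Transactions on Automatic Control}, 48(7):1178--1186, 2003.

\bibitem[Ivarsson and Kutzschebauch(2012)]{IK12}
B.~Ivarsson and F.~Kutzschebauch. Holomorphic factorization of mappings into $SL_n(\mathbb{C})$. \emph{Annals of Mathematics}, 175(1):45--69, 2012.

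\bibitem[Karimi and Kammer(2017)]{KK17}
A.~Karimi and C.~Kammer. A data-driven approach to robust control of multivariable systems by convex optimization. \emph{Automatica}, 85:227--233, 2017. arXiv:1610.08776.

\bibitem[Karimi et~al.(2018)]{KNZ18}
A.~Karimi, A.~Nicoletti and Y.~Zhu. Robust $H_\infty$ controller design using frequency-domain data via convex optimization. \emph{International Journal of Robust and Nonlinear Control}, 28(12):3766--3783, 2018.

\bibitem[Lee(2026)]{Lee26}
D.~Lee. When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821, 2026.

\bibitem[Saeki et~al.(2010)]{SOW10}
M.~Saeki, M.~Ogawa and N.~Wada. Low-order $H_\infty$ controller design on the frequency domain by partial optimization. \emph{International Journal of Robust and Nonlinear Control}, 20(3):323--333, 2010.

\bibitem[Schuchert et~al.(2024)]{SGK24}
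P.~Schuchert, V.~Gupta and A.~Karimi. Data-driven fixed-structure frequency-based $H_2$ and $H_\infty$ controller design. \emph{Automatica}, 160:111398, 2024.

\bibitem[Spin et~al.(2026)]{Spin26}
L.~M. Spin, T.~Samuels, D.~Kostic, W.~P.~M.~H. Heemels, N.~van~de~Wouw and R.~T\'oth. Iteratively convex frequency data-driven synthesis of structured MIMO controllers. arXiv:2610.19756, 2026.

\bibitem[Thurston and Vaserstein(1986)]{TV86}
W.~Thurston and L.~Vaserstein. On $K_1$-theory of the Euclidean space. \emph{Topology and its Applications}, 23(2):145--148, 1986.

\bibitem[Vaserstein(1988)]{Vas88}
L.~N. Vaserstein. Reduction of a matrix depending on parameters to a diagonal form by addition operations. \emph{Proceedings of the American Mathematical Society}, 103(3):741--746, 1988.

\bibitem[Wang(2002)]{Wang02}
L.~Wang. Complete solution to the general robust strictly positive real synthesis problem for polynomial segments. arXiv:math/0210452, 2002.

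\bibitem[Xiong et~al.(2026)]{Xiong26}
Z.~Xiong, T.~Xu, X.~Ji, G.~Dou, L.~Wang and W.~Yu. An alternative proof of the SPR synthesis theorem for polynomial segments of arbitrary order. arXiv:2611.09940, 2026.

\bibitem[Youla et~al.(1974)]{YBL74}
D.~C. Youla, J.~J. Bongiorno and C.~N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. \emph{Automatica}, 10(2):159--173, 1974.

\end{thebibliography}

\end{document}
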